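# The Adaptive Barrier Method with Curved Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lange's adaptive barrier method minimizes $f(x)$ subject to concave constraints $g_i(x)\ge 0$ with a fixed barrier parameter $\mu$. His convergence theorem covers nondegenerate convex problems with linear constraints. We treat curved constraints, with no rank or isolation hypothesis. We assume exact steps, a strictly feasible start, a compact level set near which $f$ is Lipschitz, and constraints that have locally Lipschitz gradients and are not all constant on any feasible segment. The iterates then converge to a Karush-Kuhn-Tucker point if either $f+\mu\sum_i g_i$ is convex or the data are definable in an o-minimal structure. The second case covers analytic data, every $\mu>0$, and nonconvex $f$. The values converge at rate $o(1/n)$, and at the sharp rate $O(n^{-p/(p-1)})$ if $f$ has growth of order $p>1$ at the limit, even on the boundary. The convexity condition is also sharp. For each $\kappa\in[0,1)$ there is a $C^\infty$ program, with $f+\kappa\mu\sum_i g_i$ strongly convex, on which the method misses the optimal value from an open set of starting points.

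## 1. Introduction

A logarithmic barrier method ordinarily reaches the boundary by letting its parameter tend to zero. Lange [21] found a way to keep the parameter fixed: each logarithm is weighted by the current value of its constraint. For the problem of minimizing $f(x)$ subject to concave constraints $g_i(x)\ge0$, $i=1,\dots,m$, the iterate $x^{n+1}$ minimizes

$$R(x\mid x^n)=f(x)+\mu\sum_{i=1}^m\Big[g_i(x^n)\ln\frac{g_i(x^n)}{g_i(x)}+\nabla g_i(x^n)\cdot(x-x^n)\Big]. \tag{1}$$

Each bracket is nonnegative and vanishes at $x^n$, so $f(x^{n+1})\le f(x^n)$. Equality constraints $Ax=b$ are handled by restricting all functions to the corresponding affine space, and we suppress them.

The main theorem of [21], its Theorem 3, concerns $g_i(x)=x_i$ on a section of the unit simplex. It gives convergence to the minimum when $f$ is smooth and convex, each face has finitely many stationary points, and each face satisfies a rank condition. Theorem 4 there gives a linear rate at a nondegenerate interior minimum. Boundary rates and complexity are left open, and the general surrogate (1) is proposed without a convergence proof. The survey [22, §2] later states, without listing hypotheses, that exact minimization of (1) converges to the constrained minimum of a convex program.

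We show that this statement needs an additional hypothesis, and we supply two, either of which suffices. Put $G=\sum_i g_i$.

**(I)** The function $f+\mu G$ is convex on the feasible region.

**(II)** The restrictions of $f,g_1,\dots,g_m$ to the level set $L$ of Section 3 are definable in one o-minimal structure on the real field.

For affine constraints, (I) is just convexity of $f$. Condition (II) holds for real analytic or semialgebraic data. It restricts neither $\mu$ nor the curvature of $f$.

Under the standing assumptions (A1)–(A3) of Section 3 and either condition, we prove three results.

- The iterates converge to a Karush-Kuhn-Tucker (KKT) point, which is a global minimum if $f$ is convex (Theorem 5).
- The values approach their limit at rate $o(1/n)$. If $f$ has growth of order $p$ at the limit, sharp rates hold without strict complementarity or independence of the active gradients (Theorem 6).
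- For convex $f$ there is an $O(1/n)$ bound, valid for all $n\ge1$, that depends on the starting point only through the logarithms of its slacks (Theorem 7).

Theorem 9 then shows that smoothness and strong convexity alone do not suffice, and that $\mu$ in (I) cannot be replaced by $\kappa\mu$ for any $\kappa<1$. Section 2 gives examples and notation, Section 3 contains the proofs, and Section 4 discusses what remains open.

With affine constraints, (1) is an entropy-like proximal method, and its convex theory is well developed. Convergence without nondegeneracy and $O(1/n)$ estimates belong to the work of Eggermont [15], Iusem, Svaiter, and Teboulle [17, 18], and Auslender and Teboulle [4]. We claim no novelty for those conclusions in the affine convex case, and Lemma 3 adapts their Lyapunov argument. Quasiconvex objectives on the orthant are treated in [13], and boundary cluster points of Kullback proximal algorithms in [11].

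For nonconvex objectives, the closest results are those of Chen and So [10] and Chen, Fan, and So [8]. They prove iterate convergence of Bregman methods for subanalytic objectives and separable kernels, whose singularities enforce bounds on coordinates. The penalty in (1) is in general neither separable nor a Bregman distance. We share with them a square root change of variables and the descent scheme of [3]. Uniform length bounds like that of Lemma 4 go back to Kurdyka [20]; see [19] for gradient descent. Sublinear boundary rates for entropic Bregman methods appear in [5], and related exponents for polyhedral problems in [23].

On the negative side, Chen, Li, and So [9] show that Bregman methods can stall near nonstationary boundary points for any finite time. Smooth counterexamples for other algorithms appear in [2, 7]. Our example uses a spiral of the kind in [1]. Its objective is strongly convex, yet even the function values converge to the wrong limit.

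## 2. Examples and notation

### 2.1. A minimum on the boundary

Take $f(x)=|x|^p$ with $p\ge1$, $g_1(x)=x$, and $g_2(x)=1-x$. Both (I) and (II) hold. Consecutive iterates $x$ and $y$ satisfy

$$\frac p\mu\,y^{p-1}=\frac xy-\frac{1-x}{1-y},\qquad\text{that is,}\qquad x-y=\frac p\mu\,y^p(1-y). \tag{2}$$

Hence the iterates decrease to $0$. If $p>1$, then $x/y\to1$ and $y^{1-p}-x^{1-p}\to p(p-1)/\mu$. The $n$th iterate is therefore asymptotic to

$$\Big(\frac{\mu}{p(p-1)n}\Big)^{1/(p-1)}.$$

The case $p=2$ shows that a positive definite Hessian does not give a linear rate on the boundary. If $p=1$, then $y/x\to\mu/(1+\mu)$. Thus the rates in Theorem 6 are attained.

For $p=1$ and $\mu=2$, equation (2) also gives $1-y\le2(1-x)$. A start at $1-\epsilon$ needs at least $\log_2(1/\epsilon)-1$ steps to reach $1/2$. Thus the logarithm in Theorem 7 is necessary.

### 2.2. Geometric programming

This is the application suggested in [21] for (1). In logarithmic variables,

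$$f(x)=\sum_j c_{0j}e^{a_{0j}\cdot x},\qquad g_i(x)=1-\sum_j c_{ij}e^{a_{ij}\cdot x},$$

with positive coefficients. These functions are analytic. If the feasible region is compact, Theorem 5 gives convergence to a global minimum for every $\mu>0$ and every strictly feasible start. If the $c_{0j}$ have arbitrary signs, it gives convergence to a KKT point.

**Notation.** Let $C=\{x\in\mathbb R^s: g_i(x)\ge0\text{ for all }i\}$, and let $C^\circ$ be the subset on which all $g_i$ are positive. For $a\ge0$ and $b>0$, with $0\ln0=0$, define

$$\operatorname{kl}(a,b)=a\ln\frac ab-a+b,\qquad D_i(y,x)=g_i(x)+\nabla g_i(x)\cdot(y-x)-g_i(y).$$

Concavity gives $D_i\ge0$. Applying $\ln t\le t-1$ to $t=\sqrt{b/a}$ gives

$$\operatorname{kl}(a,b)\ge(\sqrt a-\sqrt b)^2, \tag{3}$$

which also holds for $a=0$. The surrogate can now be written

$$R(x\mid x^n)=f(x)+\mu\sum_i\big[\operatorname{kl}(g_i(x^n),g_i(x))+D_i(x,x^n)\big]. \tag{4}$$

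We abbreviate

$$g_i^n=g_i(x^n),\qquad r_i^n=g_i^n/g_i^{n+1},\qquad \delta_n=f(x^n)-f(x^{n+1}).$$

A vector $\xi$ is a Fréchet subgradient of $f$ at $x$ if $f(y)\ge f(x)+\xi\cdot(y-x)+o(\|y-x\|)$. For locally Lipschitz $f$, such vectors lie in the Clarke subdifferential $\partial f(x)$, which is convex, compact, and upper semicontinuous in $x$ [12]. A point $x\in C$ is a KKT point if

$$\sum_i\lambda_i\nabla g_i(x)\in\partial f(x)$$

for some $\lambda_i\ge0$ with $\lambda_ig_i(x)=0$. For $C^1$ objectives this is the usual condition.

## 3. Convergence of the algorithm

Fix $\mu>0$ and $f:\mathbb R^s\to(-\infty,\infty]$. The following assumptions hold throughout.

**(A1)** Each $g_i:\mathbb R^s\to\mathbb R$ is concave and has a locally Lipschitz gradient.

**(A2)** For some real $\bar f$, the set $L=\{x\in C:f(x)\le\bar f\}$ is compact and meets $C^\circ$, and $f$ is finite and Lipschitz on a neighborhood of $L$.

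**(A3)** There is no segment of positive length in $C$ on which all $g_i$ are constant.

Assumption (A3) holds if $g_i(x)=x_i$, or if one constraint is strictly concave, or if the $g_i$ are analytic on $\mathbb R^s$ and $C$ contains no line. The problems in Theorem 3 of [21] satisfy (A1)–(A3) and (I), after a Lipschitz extension of $f$ beyond $C$.

The algorithm starts at any $x^0\in L\cap C^\circ$. We allow $x^{n+1}\in C^\circ$ to be any local minimizer of $R(\cdot\mid x^n)$ with $R(x^{n+1}\mid x^n)\le f(x^n)$. Since $R\ge f$, all iterates lie in $L$. A global minimizer exists because $L$ is compact and $R(\cdot\mid x^n)$ tends to infinity at $L\setminus C^\circ$.

Write $f_*=\min_Cf$. The letter $c$ denotes positive constants that depend only on $f$, the $g_i$, $\mu$, and $\bar f$. Constants implicit in $O(\cdot)$ may also depend on the sequence.

Progress is measured through the continuous map

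$$\Phi(x)=\big(\sqrt{g_i(x)},\,\nabla g_i(x)\big)_{i=1}^m.$$

It is injective on $C$. Indeed, if $\Phi(x)=\Phi(y)$, equality of the gradients makes each $g_i$ affine on $[x,y]$, and equality of the values makes it constant. By compactness, $x^n$ therefore converges whenever $\Phi(x^n)$ does.

We also need the standard inequality

$$\|\nabla g_i(x)-\nabla g_i(y)\|^2\le c\,D_i(y,x),\qquad x,y\in L. \tag{5}$$

To verify it, let $\Lambda>0$ be a Lipschitz constant for $\nabla g_i$ on a ball containing all points within $\operatorname{diam}L$ of $L$. The function $D_i(\cdot,x)$ has gradient $\pi=\nabla g_i(x)-\nabla g_i(y)$ at $y$. Thus $0\le D_i(y-\pi/\Lambda,x)\le D_i(y,x)-\|\pi\|^2/(2\Lambda)$.

**Lemma 1.** *The vector*

$$\xi^{n+1}=\mu\sum_i\big[r_i^n\nabla g_i(x^{n+1})-\nabla g_i(x^n)\big]$$

*is a Fréchet subgradient of $f$ at $x^{n+1}$. For $y\in C$ and $\ell_i^n=g_i(y)+D_i(y,x^n)$,*

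$$\mu^{-1}\xi^{n+1}\cdot(x^{n+1}-y)\le\sum_i\big[g_i^n-g_i^{n+1}+\ell_i^n-r_i^n\ell_i^{n+1}\big]. \tag{6}$$

*Moreover, $r_i^n\le c$ and $\|\Phi(x^{n+1})-\Phi(x^n)\|\le c\sqrt{\delta_n}$.*

*Proof.* The first assertion is the first-order condition at a local minimizer of (1). Inequality (6) follows from

$$\nabla g_i(x^{n+1})\cdot(x^{n+1}-y)=g_i^{n+1}-\ell_i^{n+1},\qquad \nabla g_i(x^n)\cdot(x^{n+1}-y)\ge g_i^{n+1}-\ell_i^n.$$

Now fix $y\in L\cap C^\circ$. The norm of $\xi^{n+1}$ is at most the Lipschitz constant of $f$, so (6) gives $\sum_ir_i^n\ell_i^{n+1}\le c$. Since $\ell_i^{n+1}\ge g_i(y)>0$, the ratios are bounded. The last assertion follows from (3), (4), (5), and $R(x^{n+1}\mid x^n)\le f(x^n)$. ∎

The multiplier estimates $\mu(r_i^n-1)$ may be negative. Averaging them removes the need for a rank condition.

**Lemma 2.** *If $x^n\to\bar x$, then $\bar x$ is a KKT point. If in addition $f$ is convex on $C$, then $f(\bar x)=f_*$.*

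*Proof.* Since the ratios are bounded,

$$\xi^{n+1}-\sum_i\mu(r_i^n-1)\nabla g_i(\bar x)\to0.$$

Along a subsequence of integers $N$, the averages of $\xi^{n+1}$ and $\mu(r_i^n-1)$ over $0\le n<N$ converge to limits $\xi$ and $\lambda_i$. Then $\xi=\sum_i\lambda_i\nabla g_i(\bar x)$. Upper semicontinuity and convexity give $\xi\in\partial f(\bar x)$. Because $g_i$ is bounded above on $L$, the inequality

$$\frac1N\sum_{n<N}(r_i^n-1)\ge\frac1N\sum_{n<N}\ln r_i^n=\frac1N\ln\frac{g_i^0}{g_i^N}$$

yields $\lambda_i\ge0$. If $g_i(\bar x)>0$, then $r_i^n\to1$ and $\lambda_i=0$.

If $f$ is convex on $C$, then $f(y)\ge f(x^n)+\xi^n\cdot(y-x^n)$ for $y\in C$. Averaging and passing to the limit gives $f(y)-f(\bar x)\ge\xi\cdot(y-\bar x)\ge\sum_i\lambda_ig_i(y)\ge0$. ∎

**Lemma 3.** *Assume* (I), *and set $E(y,x)=\sum_i[\operatorname{kl}(g_i(y),g_i(x))+D_i(y,x)]$. For every $y\in L$,*

$$f(x^{n+1})-f(y)\le\mu\big[E(y,x^n)-E(y,x^{n+1})\big]. \tag{7}$$

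*Proof.* The vector $\xi^{n+1}+\mu\nabla G(x^{n+1})$ is a subgradient of the convex function $f+\mu G$. Hence

$$f(x^{n+1})-f(y)\le\xi^{n+1}\cdot(x^{n+1}-y)-\mu\sum_iD_i(y,x^{n+1}).$$

Insert (6) and use $r_i^n\ell_i^{n+1}\ge r_i^ng_i(y)\ge(1+\ln r_i^n)g_i(y)$. The right side is then at most

$$\mu\sum_i\big[g_i^n-g_i^{n+1}-g_i(y)\ln r_i^n+D_i(y,x^n)-D_i(y,x^{n+1})\big],$$

which equals the right side of (7). ∎

Under (II) we use three published facts. See [14] for the first two and for the definition of an o-minimal structure, and [6, Theorem 14] for the third.

- *Monotonicity.* A definable function on $(0,\eta)$ is $C^1$ and monotone on some $(0,\eta')$.
- *Curve selection.* A point in the closure of a definable set is the limit of a definable curve in that set.
- *The Kurdyka-Łojasiewicz inequality.* Let $F$ be lower semicontinuous and definable with bounded domain, and let $a\in\mathbb R$. There are $\eta>0$ and a continuous, strictly increasing, definable function $\varphi$ on $[0,\eta)$, of class $C^1$ on $(0,\eta)$, such that $\varphi'(|F(q)-a|)\|\zeta\|\ge1$ whenever $0<|F(q)-a|<\eta$ and $\zeta$ is a Fréchet subgradient of $F$ at $q$.

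We apply them on the compact set

$$Z=\{(x,z):x\in L,\ z_i=\sqrt{g_i(x)}\text{ for all }i\}.$$

Let $F(x,z)=f(x)$ on $Z$ and $F=\infty$ elsewhere. Let $q^n=(x^n,z^n)$ be the point of $Z$ above $x^n$.

**Lemma 4.** *Assume* (II).

(a) *$F$ has a Fréchet subgradient at $q^{n+1}$ of norm at most $c\sqrt{\delta_n}$.*

(b) *There are a finite set $\Sigma\subset[f_*,\bar f]$ containing both endpoints and a positive integrable function $\psi$ on $[f_*,\bar f]\setminus\Sigma$, monotone on each component, such that*

$$\psi(f(x^{n+1}))\sqrt{\delta_n}\ge1\quad\text{whenever }f(x^{n+1})\notin\Sigma. \tag{8}$$

*Neither $\Sigma$ nor $\psi$ depends on the sequence.*

(c) $\sum_n\sqrt{\delta_n}\le c$.

*Proof.* (a) The function $S(x,z)=\mu\sum_i[\operatorname{kl}(g_i^n,z_i^2)+D_i(x,x^n)]$ is $C^1$ near $q^{n+1}$. By (4), $q^{n+1}$ is a local minimizer of $F+S$, so $-\nabla S(q^{n+1})$ is a Fréchet subgradient of $F$. At this point,

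$$\nabla_xS=\mu\sum_i\big[\nabla g_i(x^n)-\nabla g_i(x^{n+1})\big],\qquad \frac{\partial S}{\partial z_i}=2\mu\big(1+\sqrt{r_i^n}\big)(z_i^{n+1}-z_i^n).$$

Lemma 1 bounds both expressions.

(b) Apply the Kurdyka-Łojasiewicz inequality at each $a\in[f_*,\bar f]$, shrinking $\eta$ so that $\varphi'$ is positive, monotone, and integrable. Finitely many intervals $(a-\eta,a+\eta)$ cover $[f_*,\bar f]$. Let $\Sigma$ consist of $f_*$, $\bar f$, and those centers and endpoints that lie between them. Each component of the complement lies in one half of a covering interval. On that component take $\psi(t)=c\,\varphi'(|t-a|)$, with $c$ from (a).

(c) Let $J_n$ be the integral of $\psi$ over $[f(x^{n+1}),f(x^n)]$. If $n\ge1$ and this interval misses $\Sigma$, then (8) and monotonicity give

$$J_n\ge\frac{\delta_n}{\max(\sqrt{\delta_{n-1}},\sqrt{\delta_n})}.$$

Whichever term attains the maximum, it follows that

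$$2\sqrt{\delta_n}\le\sqrt{\delta_{n-1}}+2J_n.$$

This inequality is trivial when $\delta_n=0$. Each point of $\Sigma$ lies in at most two of the intervals of positive length. Thus the inequality fails for at most $2|\Sigma|+1$ indices, and summation gives

$$\sum_n\sqrt{\delta_n}\le2\int\psi+2(2|\Sigma|+1)\sqrt{\bar f-f_*}.\qquad∎$$

**Theorem 5.** *Assume* (A1)–(A3) *and either* (I) *or* (II). *Then $x^n$ converges to a KKT point $x^\infty$. If $f$ is convex on $C$, as it is under* (I), *then $x^\infty$ is a global minimum.*

*Proof.* By Lemma 2 and the injectivity of $\Phi$, it suffices to show that $\Phi(x^n)$ converges. Under (II), Lemmas 1 and 4(c) show that its increments are summable.

Under (I), summing (7) with $y$ a minimizer gives $\sum_n[f(x^n)-f_*]<\infty$. Any limit point $\bar x$ is therefore a minimizer. By (7), $E(\bar x,x^n)$ is nonincreasing. It tends to zero along a subsequence converging to $\bar x$; for an active constraint, note that $\operatorname{kl}(0,b)=b$. Thus $E(\bar x,x^n)\to0$, and (3) and (5) give $\Phi(x^n)\to\Phi(\bar x)$. ∎

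We turn to rates, allowing $x^\infty$ to lie anywhere in $C$. Put $\Delta_n=f(x^n)-f(x^\infty)$.

**Theorem 6.** *Under the hypotheses of Theorem 5, $\Delta_n=o(1/n)$. Suppose in addition that, for some $\gamma>0$ and $p\ge1$,*

$$f(x)-f(x^\infty)\ge\gamma\|x-x^\infty\|^p\quad\text{for all }x\in C\text{ near }x^\infty. \tag{9}$$

*If $p>1$, then*

$$\Delta_n=O\big(n^{-p/(p-1)}\big),\qquad\|x^n-x^\infty\|=O\big(n^{-1/(p-1)}\big).$$

*If $p=1$, both quantities tend to zero geometrically.*

*Proof.* If some $\Delta_n$ vanishes, Lemma 1 shows that the sequence is constant from then on. So suppose all $\Delta_n>0$. Let $N(t)$ count the indices $n$ with $t\le\Delta_n<2t$. These indices are consecutive. The function $N$ is bounded on each half-line $[t_0,\infty)$ with $t_0>0$ and vanishes for $t>\Delta_0$. Monotonicity of $\Delta_n$ gives

$$n+1\le\sum_{j\ge0}N(2^j\Delta_n). \tag{10}$$

By (10) and dominated convergence, the first assertion follows once $tN(t)\to0$ as $t\downarrow0$. Under (I), this follows from $\sum_n\Delta_n<\infty$.

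Under (II), take $t$ so small that $(f(x^\infty),f(x^\infty)+3t]$ lies in one component of $[f_*,\bar f]\setminus\Sigma$. Let $\omega(t)$ be the integral of $\psi$ over this interval. By monotonicity, $\psi(f(x^\infty)+\tau)\le\omega(t)/t$ for $t\le\tau\le2t$. If $n$ and $n+1$ are both counted by $N(t)$, then (8) gives $\delta_n\ge t^2/\omega(t)^2$. These decrements total at most $t$, so

$$N(t)\le1+\omega(t)^2/t. \tag{11}$$

Since $\omega(t)\to0$, we have $tN(t)\to0$.

Now assume (9). It suffices to prove

$$N(t)=O(t^{1/p-1})\quad\text{as }t\downarrow0. \tag{12}$$

Indeed, (10) then gives $n=O(\Delta_n^{1/p-1})$ for $p>1$, and $n=O(1+\ln(\Delta_0/\Delta_n))$ for $p=1$. The bounds on the iterates follow from (9).

Under (I), let $n$ be the first index with $\Delta_n<2t$. Each term of $E(x^\infty,x)$ is $O(\|x-x^\infty\|)$ as $x\to x^\infty$ in $C^\circ$. Hence (7) and (9) give

$$(N(t)-1)\,t\le\sum_{k>n}\Delta_k\le\mu E(x^\infty,x^n)=O(t^{1/p}),$$

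which proves (12).

Under (II), let $q^\infty=\lim q^n$. We need an inequality of Bochnak-Łojasiewicz type: for all $q\in Z$ near $q^\infty$ and all Fréchet subgradients $\zeta$ of $F$ at $q$,

$$F(q)-F(q^\infty)\le2\|\zeta\|\,\|q-q^\infty\|_1. \tag{13}$$

Suppose this is false. The points at which (13) fails for some $\zeta$ form a definable set, which then contains a definable curve $q(\tau)$ tending to $q^\infty$ as $\tau\downarrow0$. Put

$$\alpha(\tau)=F(q(\tau))-F(q^\infty)>0,\qquad\beta(\tau)=\|q(\tau)-q^\infty\|_1>0.$$

For small $\tau$, both $q$ and $\alpha$ are $C^1$ and every coordinate of $q$ is monotone, so $\beta'=\|q'\|_1$. The subgradient inequality, applied in both directions along the curve, gives

$$\alpha'=\zeta\cdot q'\le\|\zeta\|\beta'\le\frac{\alpha\beta'}{2\beta}.$$

Thus $\alpha^2/\beta$ is positive and nonincreasing in $\tau$. But $\alpha\le c\beta$ by (A2), so $\alpha^2/\beta\to0$ as $\tau\downarrow0$. This contradiction proves (13).

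Since $\|q^n-q^\infty\|_1\le c\|x^n-x^\infty\|^{1/2}$, Lemma 4(a), (13), and (9) yield

$$\Delta_{n+1}=O\big(\sqrt{\delta_n}\,\Delta_{n+1}^{1/(2p)}\big),\qquad\text{so}\qquad\Delta_{n+1}^{2-1/p}=O(\delta_n).$$

Counting decrements as in (11) proves (12). ∎

These rates are asymptotic and do not limit the time spent near a nonoptimal face. For convex objectives that time can be bounded as well.

**Theorem 7.** *Under the hypotheses of Theorem 5, suppose $f$ is convex on $C$. There is a constant $c$, independent of $x^0\in L\cap C^\circ$, such that*

$$f(x^n)-f_*\le\frac cn\Big(1+\sum_i|\ln g_i(x^0)|\Big),\qquad n\ge1.$$

*Under* (I) *one has the explicit bound $f(x^n)-f_*\le\mu E(x^*,x^0)/n$ for every minimizer $x^*$.*

*Proof.* Write $U=1+\sum_i|\ln g_i(x^0)|$. Under (I), sum (7), use monotonicity of $f(x^n)$, and note that $E(x^*,x^0)\le cU$.

Assume (II) and $\bar f>f_*$, the case $\bar f=f_*$ being trivial. Theorem 5 gives $f(x^\infty)=f_*$. Fix $\eta>0$ so that $(f_*,f_*+3\eta]$ misses $\Sigma$. By convexity, we can also fix $y\in L\cap C^\circ$ with $f(y)\le f_*+\eta/2$. Let $M$ bound all $g_i$ on $L$, and with $\ell_i^n$ as in Lemma 1 define

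$$u_i^n=\ln(M/g_i^n)\ge0,\qquad V_n=\sum_i\big[g_i^n+\ell_i^n(1+u_i^n)\big].$$

Convexity, (6), and $r_i^n\ge1+u_i^{n+1}-u_i^n$ give

$$\mu^{-1}\big[f(x^{n+1})-f(y)\big]\le V_n-V_{n+1}+\sum_i(\ell_i^{n+1}-\ell_i^n)u_i^n. \tag{14}$$

By Lemma 1,

$$\ell_i^{n+1}-\ell_i^n=\big[\nabla g_i(x^{n+1})-\nabla g_i(x^n)\big]\cdot(y-x^{n+1})-D_i(x^{n+1},x^n)\le c\sqrt{\delta_n}.$$

Also $\sum_iu_i^n\le cV_n$, because $\ell_i^n\ge g_i(y)>0$. Whenever $\Delta_{n+1}\ge\eta$, we therefore have

$$V_{n+1}+\frac{\eta}{2\mu}\le(1+c\sqrt{\delta_n})V_n.$$

Divide by $\prod_{k\le n}(1+c\sqrt{\delta_k})$ and sum. Lemma 4(c) bounds these products uniformly, and $V_0\le cU$. Consequently at most $cU$ indices satisfy $\Delta_n\ge\eta$.

For $t\le\eta$, (11) gives $N(t)\le c/t$, with $c$ independent of the sequence. Counting the remaining indices as in (10) yields $n\le cU+c/\Delta_n$ whenever $\Delta_n>0$. Multiplying by $\Delta_n\le\bar f-f_*$ completes the proof. ∎

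### 3.1. An example of failure

The construction uses an extension lemma of a familiar kind; compare Ghomi [16].

**Lemma 8.** *Let $P$ be $C^\infty$ near a compact set $\Gamma\subset\mathbb R^d$. Suppose $\nabla^2P$ is positive definite on $\Gamma$ and $P(y)>P(x)+\nabla P(x)\cdot(y-x)$ for distinct $x,y\in\Gamma$. Then some strongly convex $C^\infty$ function on $\mathbb R^d$ agrees with $P$ near $\Gamma$.*

*Proof.* Use Taylor's theorem for nearby pairs and compactness for the others. This gives a compact neighborhood $W$ of $\Gamma$ and $\epsilon>0$ with

$$P(y)\ge P(x)+\nabla P(x)\cdot(y-x)+\epsilon\|y-x\|^2,\qquad x,y\in W.$$

For $y\in\mathbb R^d$, let $\hat P(y)$ be the maximum of the right side over $x\in W$. Then $\hat P=P$ on $W$, and $\hat P-\epsilon\|\cdot\|^2$ is convex. Its mollifications $\hat P_\tau$ have Hessians at least $2\epsilon I$ and converge to $P$ in $C^2$ on compact subsets of the interior of $W$. Take a smooth cutoff $\chi$ supported in that interior and equal to $1$ near $\Gamma$. For small $\tau$, the function $\hat P_\tau+\chi(P-\hat P_\tau)$ has the required properties. ∎

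**Theorem 9.** *Let $\mu>0$ and $0\le\kappa<1$. There are $C^\infty$ functions $f,g_1,g_2$ on $\mathbb R^4$, satisfying* (A1)–(A3) *with $L=C$, such that $f$ and $f+\kappa\mu G$ are strongly convex and the following holds. For all $x^0$ in a nonempty open subset of $C^\circ$, the limit points of $x^n$ form a circle containing no KKT point, and $\lim_nf(x^n)>f_*$.*

*Proof.* Scaling $f$ reduces the claim to $\mu=1$. The iterates will spiral toward a circle on which both constraints are active. At each point of the circle one multiplier will be negative, yet both slacks will tend to zero.

*Step 1: the ratios.* Put $\epsilon=(1-\kappa)/4$. Choose a smooth, $2\pi$-periodic function $B\ge0$ that vanishes on $[0,\pi]$ but not everywhere. For $T>0$ define

$$r_1(\theta)=\epsilon e^{TB(\theta)},\qquad r_2(\theta)=r_1(\theta+\pi),\qquad b_i(\theta)=\int_0^\infty e^{-\tau}\big[\ln r_i(\theta-\tau)-1\big]\,d\tau.$$

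Fix $T$ so large that $b_i\ge1$ everywhere. We have $\min(r_1,r_2)=\epsilon$ and

$$(e^\theta b_i)'=e^\theta(\ln r_i-1). \tag{15}$$

The positive periodic functions $a_i=r_i^{-1}/(r_1^{-1}+r_2^{-1})$ satisfy

$$a_1+a_2=1,\qquad a_1r_1+a_2r_2\le2\epsilon. \tag{16}$$

*Step 2: the constraints.* Near the unit circle in $\mathbb R^2$, write $w=(1+\rho)(\cos\theta,\sin\theta)$. Let $e_\theta,e_\rho$ be the unit tangential and radial vectors. Choose $K\ge1$ with $K\ge2(a_i'/a_i)^2$ for all $i$ and $\theta$, and put

$$h_i(w)=a_i(\theta)(\rho+K\rho^2).$$

On the circle, $h_i=0$ and $\nabla h_i=a_iw$. In the frame $(e_\theta,e_\rho)$, with $Q=\operatorname{diag}(1,2K)$, we have there

$$\nabla^2h_i=\begin{pmatrix}a_i&a_i'\\a_i'&2Ka_i\end{pmatrix},\qquad\tfrac12a_iQ\preceq\nabla^2h_i\preceq\tfrac32a_iQ. \tag{17}$$

For distinct points $w,w'$ of the circle,

$$h_i(w')-h_i(w)-\nabla h_i(w)\cdot(w'-w)=a_i(\theta)(1-w\cdot w')>0.$$

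By Lemma 8, we may take $h_i$ smooth and strongly convex on $\mathbb R^2$, keeping its formula near the circle. There $H=h_1+h_2$ equals $\rho+K\rho^2$.

Choose a smooth function $\sigma$ with $\sigma(t)=t$ for $t\le1$, $\sigma''(t)<0$ for $t>1$, and $\sigma(t)\to-\infty$ as $t\to\infty$. For $x=(w,t_1,t_2)$ define

$$g_i(x)=\sigma(t_i)-h_i(w).$$

These functions are concave, $C$ is compact, and $C^\circ$ is nonempty. If both $g_i$ are constant on a segment, strong convexity of $h_i$ makes $w$ constant there, and then each $t_i$ is constant. So (A3) holds. Both constraints vanish on

$$\Gamma=\{(w,0,0):\|w\|=1\},$$

and $(w,g_1,g_2)$ are smooth coordinates near $\Gamma$.

*Step 3: the objective.* Let $\theta$ now range over large real numbers, and put $v=\theta^3(\rho-1/\theta)$. For large $\theta_1$, the strip $\{\theta>\theta_1,\ |v|<3\}$ maps injectively into the plane, since successive turns of $\rho=1/\theta$ are about $2\pi\theta^{-2}$ apart. Define

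$$\phi(w)=e^{-\theta}(1+\theta^{-3}v^2)\qquad\text{for }\theta\ge\theta_1+2,\ |v|\le2.$$

Extend $\phi$ by multiplying this formula by fixed smooth cutoffs in $\theta$ and $v$, supported in $\theta\ge\theta_1+1$ and $|v|\le5/2$, and setting it to zero off the strip. Each derivative of $\phi$ is bounded by a power of $\theta$ times $e^{-\theta}$, while $\rho\sim1/\theta$ on the strip. Hence $\phi$ is $C^\infty$ and vanishes to infinite order on the circle. Differentiation gives, uniformly for $|v|\le2$,

$$\nabla\phi=e^{-\theta}\big[-e_\theta+2ve_\rho+o(1)\big]\quad\text{as }\theta\to\infty. \tag{18}$$

Near $\Gamma$ put

$$P=\phi(w)+\sum_i\big[(r_i(\theta)-1+\kappa)g_i+K'g_i^2\big].$$

For distinct $x,x'\in\Gamma$, (16) gives

$$P(x')-P(x)-\nabla P(x)\cdot(x'-x)=\Big(1-\kappa-\sum_ia_ir_i\Big)(1-w\cdot w')>0.$$

At a point of $\Gamma$, a nonzero vector orthogonal to both $\nabla g_i$ has a nonzero $w$-component. On such vectors, the Hessian form of $P$ is given in that component by

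$$(1-\kappa)Q-\sum_ir_i\nabla^2h_i\succeq(4\epsilon-3\epsilon)Q\succ0,$$

by (16) and (17). The terms $K'g_i^2$ add $2K'\sum_i\nabla g_i\otimes\nabla g_i$ to the Hessian. By compactness, $\nabla^2P$ is therefore positive definite on $\Gamma$ for large $K'>0$.

Extend $P$ by Lemma 8 and set $f=P-\kappa G$. Both $f$ and $f+\kappa G$ are strongly convex. We have $f=0$ on $\Gamma$, and the origin is the midpoint of two points of $\Gamma$. Thus $f_*\le f(0)<0$. As the program is convex, $\Gamma$ contains no KKT point.

*Step 4: an invariant region.* Let $\Omega\subset C^\circ$ be the set given by

$$\theta\ge\theta_0,\qquad|v|\le1,\qquad0<g_i\le\exp(-e^\theta b_i(\theta)),\quad i=1,2.$$

It has nonempty interior. We show that the algorithm preserves $\Omega$ when $\theta_0$ is large. All error terms below are uniform on $\Omega$ as $\theta\to\infty$.

Let $(w,g)\in\Omega$ be the current point. Near $\Gamma$, and up to a constant, the surrogate at $(w^+,g^+)$ equals

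$$\phi(w^+)+H(w^+)-\nabla H(w)\cdot w^++\sum_i\big[r_i(\theta^+)g_i^++K'(g_i^+)^2-g_i\ln g_i^+\big].$$

Regarding $r_i$ also as a function of $w$, we obtain the stationarity equations

$$g_i=g_i^+\big[r_i(\theta^+)+2K'g_i^+\big], \tag{19}$$

$$\nabla H(w^+)=\nabla H(w)-\nabla\phi(w^+)-\sum_ig_i^+\nabla r_i(w^+). \tag{20}$$

Let $w^+$ range over the closed disk of radius $\theta e^{-\theta}$ about $w$. On this disk, $\theta^+=\theta+o(1)$ and $v^+=v+o(1)$. Equation (19) has a unique positive solution, continuous in $w^+$, and

$$g_i^+\le g_i/r_i(\theta^+)\le\epsilon^{-1}\exp(-e^\theta). \tag{21}$$

The map $\nabla H$ is a diffeomorphism of the plane, with Jacobian $Q+o(1)$ on the disk. By (18) and (21), applying its inverse to the right side of (20) gives the point

$$w+e^{-\theta}\big[e_\theta-(v/K)e_\rho+o(1)\big],$$

which lies in the disk. Brouwer's theorem now provides a solution of (19) and (20). The surrogate is strongly convex in the original variables, so this solution is the next iterate.

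Since $\partial v/\partial\rho=\theta^3$ and $\partial v/\partial\theta=O(\theta)$, the next iterate satisfies

$$\theta^+=\theta+e^{-\theta}(1+o(1)),\qquad v^+=v-\theta^3e^{-\theta}\big(v/K+o(1)\big). \tag{22}$$

For large $\theta_0$ this gives $\theta^+>\theta$ and $|v^+|\le1$. By (15), (22), and the mean value theorem,

$$e^{\theta^+}b_i(\theta^+)-e^\theta b_i(\theta)=\ln r_i(\theta^+)-1+o(1)\le\ln r_i(\theta^+).$$

Combined with (21), this yields $\ln g_i^+\le-e^{\theta^+}b_i(\theta^+)$. So $\Omega$ is invariant.

Along any sequence starting in $\Omega$, (22) shows that $\theta$ increases to infinity with increments tending to zero. Moreover, $\rho$, $g_1$, and $g_2$ tend to zero. The set of limit points is exactly $\Gamma$, and $f(x^n)\to0>f_*$. ∎

## 4. Discussion

Inequality (14) shows how curved constraints differ from affine ones. For affine constraints the weights $\ell_i^n$ are constant, and the last sum vanishes. For curved constraints the weights move, and their increments multiply logarithms that can grow without bound. Condition (I) controls this effect through the curvature of $f$, while condition (II) makes the total movement finite. In Theorem 9 the iterates travel infinitely far and the effect persists.

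Two is the least number of constraints for which the values can fail to converge to $f_*$ in a convex program satisfying (A1)–(A3). Suppose $m=1$ and $\lim_n f(x^n)>f_*$, and choose $y\in L\cap C^\circ$ with $f(y)<\lim_nf(x^n)$. Lemma 1 gives $g_1^n-g_1^{n+1}\to0$, and $\ell_1^n$ is bounded. Hence (6) implies $r_1^n\ell_1^{n+1}\le(1-\eta)\ell_1^n$ for some $\eta>0$ and all large $n$. Then $\ell_1^n/g_1^n\to0$, which contradicts $\ell_1^n\ge g_1(y)>0$ and the boundedness of $g_1^n$. We do not know whether four is the least dimension.

Our results concern exact local minimization of the surrogate and do not cover the one-step Newton approximation of [21]. For nonconvex $f$, we prove that the limit is a KKT point, not that it is a local minimum. Under (II), the constant in Theorem 7 comes from the Kurdyka-Łojasiewicz inequality and is not explicit. Bounding it in terms of the data of a geometric program remains open.

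## References

1. P.-A. Absil, R. Mahony, and B. Andrews, *Convergence of the iterates of descent methods for analytic cost functions*, SIAM J. Optim. **16** (2005), 531–547.
2. I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm, *Follow the regularized leader does not converge in constrained optimization*, arXiv:2610.35004, 2026.
3. H. Attouch, J. Bolte, and B. F. Svaiter, *Convergence of descent methods for semi-algebraic and tame problems*, Math. Program. **137** (2013), 91–129.
4. A. Auslender and M. Teboulle, *Interior gradient and proximal methods for convex and conic optimization*, SIAM J. Optim. **16** (2006), 697–725.
5. W. Azizian, F. Iutzeler, J. Malick, and P. Mertikopoulos, *The rate of convergence of Bregman proximal methods: Local geometry vs. regularity vs. sharpness*, arXiv:2211.08043, 2022.
6. J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, *Clarke subgradients of stratifiable functions*, SIAM J. Optim. **18** (2007), 556–572.
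7. J. Bolte and E. Pauwels, *Curiosities and counterexamples in smooth convex optimization*, Math. Program. **195** (2022), 553–603.
8. H. Chen, J. Fan, and A. M.-C. So, *A unified framework for iterate convergence of Bregman proximal methods*, arXiv:2608.05536, 2026.
9. H. Chen, J. Li, and A. M.-C. So, *Spurious stationarity and hardness results for Bregman proximal-type algorithms*, arXiv:2404.08073, 2024.
10. H. Chen and A. M.-C. So, *On the iterate convergence of Bregman projected gradient method*, arXiv:2608.05035, 2026.
11. S. Chrétien and A. O. Hero, *On EM algorithms and their proximal generalizations*, ESAIM Probab. Stat. **12** (2008), 308–326.
12. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
13. F. G. M. Cunha, J. X. da Cruz Neto, and P. R. Oliveira, *A proximal point algorithm with a φ-divergence for quasiconvex programming*, Optimization **59** (2010), 777–792.
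14. L. van den Dries and C. Miller, *Geometric categories and o-minimal structures*, Duke Math. J. **84** (1996), 497–540.
15. P. P. B. Eggermont, *Multiplicative iterative algorithms for convex programming*, Linear Algebra Appl. **130** (1990), 25–42.
16. M. Ghomi, *The problem of optimal smoothing for convex functions*, Proc. Amer. Math. Soc. **130** (2002), 2255–2259.
17. A. N. Iusem, B. F. Svaiter, and M. Teboulle, *Entropy-like proximal methods in convex programming*, Math. Oper. Res. **19** (1994), 790–814.
18. A. N. Iusem and M. Teboulle, *Convergence rate analysis of nonquadratic proximal methods for convex and linear programming*, Math. Oper. Res. **20** (1995), 657–677.
19. C. Josz, *Global convergence of the gradient method for functions definable in o-minimal structures*, Math. Program. **202** (2023), 355–383.
20. K. Kurdyka, *On gradients of functions definable in o-minimal structures*, Ann. Inst. Fourier **48** (1998), 769–783.
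21. K. Lange, *An adaptive barrier method for convex programming*, Methods Appl. Anal. **1** (1994), 392–402.
22. K. Lange and K. L. Keys, *The proximal distance algorithm*, arXiv:1507.07598, 2015.
23. W. Ouyang, *Variational properties and KL exponent of square-transformed polyhedral composite optimization*, arXiv:2506.10110, 2025.
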